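# Aftershock: Causal Discovery from Changepoints under Stationary Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that use regime changes to discover causal graphs from time series usually exclude hidden confounders. Once such confounders are allowed, a stationary regime is compatible with every graph. We show that the first few steps after a changepoint can take the place of this assumption. We consider continuous mechanisms, each increasing in one scalar noise term, and a system that is in a steady state with full support before the change. The noise may be arbitrarily dependent across variables and time, provided that it remains stationary through the change. For purely lagged effects, we characterize exactly which models generate the same data. If the noise is also additive and the lags are at most $\tau$, the law of $2\tau+2$ observations around a *single* changepoint determines the graph and the mechanisms whenever no nontrivial linear combination of the mechanism changes is constant. This condition is necessary when $\tau$ exceeds the true largest lag. The result needs no faithfulness, no external instrument, and no mechanism that stays unchanged. Under further conditions on the changes, we treat non-additive noise, instantaneous edges, and short regimes. For contracting Lipschitz additive models, we give an estimator that is consistent as the number of independent datasets and the length of the regimes grow.

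## 1 Introduction

Measured variables are rarely the only ones that drive a system. Temperature and precipitation, for example, both respond to circulation patterns that persist for weeks and are missing from a station record. An association between today's precipitation and yesterday's temperature may then reflect a causal effect or the memory of a hidden process.

Non-stationarity has become an important source of causal information. SpaceTime (Mameche et al. 2025) considers a collection of time series whose mechanisms switch at shared changepoints, and learns the changepoints together with a temporal causal graph. Its guarantee assumes causal sufficiency and faithfulness. Sufficiency seems hard to give up: if $X_t$ is stationary, then so is $X_t-g(X_{t-1})$ for *every* function $g$, and this residual can be attributed to hidden causes.

The same setting, however, contains information that is lost when each regime is treated as one homogeneous sample. A mechanism switches at once, whereas the system needs time to adjust. Because the datasets share their changepoints, the law of this transient can be estimated.

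To see why it helps, let $X_t=A^0X_{t-1}+U_t$ be in steady state for $t<0$, and let $X_t=A^1X_{t-1}+U_t$ for $t\ge0$. Here $U$ is any stationary process, and second moments are finite. In the differences
$$C_k=\operatorname{Cov}(X_k,X_{-1})-\operatorname{Cov}(X_{k-1},X_{-2}),$$
the covariances between the noise and the past cancel, which leaves
$$C_0=(A^1-A^0)\operatorname{Cov}(X_{-1}),\qquad C_1=A^1C_0 .$$
If $C_0$ is invertible, four time points determine both matrices, whatever the confounding. The time elapsed since the change acts as an instrument: it moves the state, while the mechanisms and the law of the noise stay the same. We ask how far this principle extends without linearity.

**Contributions.** We replace independent noise by stationary noise. Throughout, mechanisms are continuous and increasing in a scalar noise term, and the system starts in a steady state with full support.

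- For models with only lagged edges, we determine all observationally equivalent models. They arise by absorbing into the noise a feature of the past that the changes never affect (Theorem 1).
- For additive noise, the lagged graph and the mechanisms are identified if the changes span all directions. If the lag bound is not tight, this is also necessary (Theorem 2). One changepoint can suffice for any number of variables. When the lag is known to be one, so can a change in a single variable (Theorem 3).
- We extend identification to non-additive mechanisms whose changes satisfy a crossing or a richness condition (Theorem 4), and to lagged models with regimes of only $\tau+1$ steps whose consecutive mechanisms agree somewhere (Theorem 7).
- We identify instantaneous edges in two cases. They may be linear and fixed, if the changes separate the variables and we prefer models with fewest changes (Theorem 5). They may be nonlinear, if all variables change one at a time and a faithfulness-type condition holds (Theorem 6).
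- For contracting Lipschitz additive models with growing regimes, we recover changepoints, regimes and the graph consistently from independent datasets (Theorem 8).

## 2 Related Work

Regime-based methods (Saggioro et al. 2020; Mameche et al. 2025) and identifiability results for switching models (Balsells-Rodas et al. 2026; Hulsman et al. 2026) do not allow arbitrary serial dependence of the noise. Huang et al. (2020) and Günther et al. (2023) admit confounders that are functions of the time or dataset index. Nonparametric results for multiple environments (Perry et al. 2022; Montagna and Locatello 2026) exclude confounding within an environment.

With hidden confounders, constraint-based methods return equivalence classes under faithfulness (Gerhardus and Runge 2020; Jaber et al. 2020), and mechanism shifts can reveal which variables are confounded (Nanavati et al. 2026). Point identification is known for linear effects under various conditions (Geiger et al. 2015; Rothenhäusler et al. 2015; Schur et al. 2026).

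The closest ideas come from econometrics. Griliches (1967) and Chamberlain (1985) observed that a delayed response to exogenous variation distinguishes true dynamics from serially correlated errors. Rigobon (2003) and Magnusson and Mavroeidis (2014) use breaks to identify parameters that are stable across them. Matching quantiles under a time-invariant noise law is the basis of Athey and Imbens (2006), and Chernozhukov et al. (2013) use time as an instrument in panels.

Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify monotone equations by iterating quantile maps, given an excluded instrument. Ishihara (2020) does so for time-varying panel equations. He requires the noise law to be time-invariant given the regressors of all periods, which generally fails when past outcomes are regressors. We borrow the quantile-matching technique from these works and apply it to whole trajectories around a changepoint. To our knowledge, it was not known that a changepoint identifies a nonparametric temporal graph under unrestricted stationary noise.

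## 3 Theoretical Framework

We first describe the data and then state our causal assumptions.

### 3.1 Problem Setting

We observe $m$ real variables $X_t=(X_{t,1},\dots,X_{t,m})$. For a lag bound $\tau\ge1$, the *state* at time $t$ is $S_t=(X_{t-\tau},\dots,X_{t-1})$. Changepoints $\ell=1,\dots,K$ divide time into segments $r=0,\dots,K$, and changepoint $\ell$ leads from segment $\ell-1$ to segment $\ell$.

We work within one context in the sense of Mameche et al. (2025), that is, with datasets that share their mechanisms and changepoints. Section 4 treats the law of such a dataset as known, and Section 5 turns to samples.

### 3.2 Causal Model

**Assumption 1 (Monotone Mechanisms).** In segment $r$,
$$X_{t,i}=f_i^r(W_{t,i},U_{t,i}),\tag{1}$$
where the input $W_{t,i}$ consists of $S_t$ and the variables at time $t$ that precede $i$ in a fixed causal order. Each $f_i^r$ is continuous, and $f_i^r(w,\cdot)$ is an increasing bijection of $\mathbb R$ for every $w$. At every changepoint, at least one mechanism changes.

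We write $\rho_i^r(w,\cdot)$ for the inverse of $f_i^r(w,\cdot)$ and call it the *residual*. It is jointly continuous.

**Definition 1 (Graph and Regimes).** The window causal graph has an edge $X_{t-k,j}\to X_{t,i}$ if some $f_i^r$ depends on the corresponding input. The regimes of variable $i$ are the classes of segments with the same $f_i^r$.

Our second assumption replaces causal sufficiency. We state it with the changepoint placed at time $0$.

**Assumption 2 (Stationary Hidden Causes).** For each changepoint $\ell$, there is a stationary process $(X^\circ_t,U_t)_{t\in\mathbb Z}$ that solves (1) with $r=\ell-1$, and all finite-dimensional marginals of $X^\circ$ have full support. The observed process equals $X^\circ_t$ for $t<0$. For $t\ge0$, it solves (1) with $r=\ell$ and the same $U$.

We call this process the *episode* of changepoint $\ell$. Assumptions 1 and 2 define a *model*.

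Nothing is assumed about dependence within $U$. For instance, we may have $U_{t,i}=\psi_i(H_t,N_{t,i})$, with private noise $N$ and a hidden process $H$ of any dimension and memory. Ergodicity is not required, so $H$ may include a random site effect. The law of $U$ may also differ between episodes.

The assumption does require that the change leaves the hidden causes unaffected. It also requires that the system has settled before each change. This describes the limit of long segments, which Theorem 8 makes precise. Theorem 7 handles short segments.

**Definition 2 (Layering).** An ordered partition $V_1,\dots,V_q$ of the variables is a *layering* if every instantaneous edge points to a later layer and each changepoint changes mechanisms in only one layer.

Given a layering, we take $W_{t,i}$ to consist of $S_t$ and the earlier layers at time $t$. Two cases matter most.

- A *lagged* model has no instantaneous edges. It has a single layer, so any set of mechanisms may change at once. Instantaneous confounding remains allowed.
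- A *solo* model changes one mechanism per changepoint. Every causal order gives a layering into singletons.

**Definition 3 (Identification).** Two models are *equivalent at horizon $L$* if $(X_{-\tau-1},\dots,X_L)$ has the same law under both, in every episode. Mechanisms $\tilde f$ are a *relabeling* of $f$ if there are increasing bijections $\phi_i$ of $\mathbb R$ with
$$\tilde f_i^r(w,\phi_i(u))=f_i^r(w,u)\qquad\text{for all }i,r,w,u.$$
A model is *identified at horizon $L$* if every equivalent model with the same lag bound and layering is a relabeling of it.

A relabeling only changes the scale on which each noise term is measured. It preserves the graph, the regimes, the counterfactuals of any observed trajectory, and all independences among the residuals. For lagged models, Definition 3 compares against all lagged models with lags at most $\tau$. We treat unknown causal orders in Section 4.4.

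## 4 Causal Discovery with Hidden Causes

Here we characterize what changepoints reveal and derive conditions for full identification. All proofs are in the Appendix.

### 4.1 What a Changepoint Reveals

Consider two overlapping blocks of an episode,
$$Y^+=(S_0,X_0,\dots,X_L),\qquad Y^-=(S_{-1},X_{-1},\dots,X_{L-1}).$$
Both start in the old steady state. In $Y^+$ the change takes effect immediately, and in $Y^-$ it takes effect one step later.

**Definition 4 (Twins).** Fix a changepoint $\ell$, a state $s$ and noise values $u=(u_0,\dots,u_L)$. Let $\Phi_\ell^+(s,u)=(s,x_0^+,\dots,x_L^+)$ be the path that uses $f^\ell$ at every step. Let $\Phi_\ell^-(s,u)$ be the path that uses $f^{\ell-1}$ at step $0$ and $f^\ell$ afterwards. We call these paths *twins*, and $\Gamma_\ell=\Phi_\ell^+\circ(\Phi_\ell^-)^{-1}$ the *twin map*.

By stationarity, $(S_0,U_0,\dots,U_L)$ and $(S_{-1},U_{-1},\dots,U_{L-1})$ have the same law. Accordingly, we say that candidate mechanisms $\tilde f$ *fit at horizon $L$* if
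$$(\tilde\Phi_\ell^+)^{-1}(Y^+)\overset d=(\tilde\Phi_\ell^-)^{-1}(Y^-)\qquad\text{for every }\ell.\tag{2}$$

The twin map is a counterfactual object. It tells us how an individual trajectory would have evolved had the change come one step earlier. Nevertheless, the data determine it.

**Lemma 1 (Twins Are Identified).** Mechanisms $\tilde f$ that share a causal order with $f$ fit at horizon $L$ if and only if $\tilde\Gamma_\ell=\Gamma_\ell$ for all $\ell$.

What remains ambiguous is therefore whatever twins have in common.

**Definition 5 (Inert Functions).** A function $h$ of the input of variable $i$ is *inert up to horizon $L$* if $h(w_{t,i}^+)=h(w_{t,i}^-)$ for all twins of all changepoints and all $0\le t\le L$. Here $w_{t,i}^\pm$ are the inputs along the two paths.

**Theorem 1 (Equivalence).** Let a model have mechanisms $f$, and let $\tilde f$ satisfy Assumption 1 with the same lag bound and layering. The following are equivalent.

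(a) Some model with mechanisms $\tilde f$ is equivalent to the given one at horizon $L$.

(b) The mechanisms $\tilde f$ fit at horizon $L$.

(c) There are continuous functions $\phi_i(w,u)$, which are increasing bijections in $u$, such that
$$\tilde f_i^r(w,\phi_i(w,u))=f_i^r(w,u)\qquad\text{for all }r,$$
and every $\phi_i(\cdot,u)$ is inert up to horizon $L$.

In particular, the model is identified at horizon $L$ if and only if all continuous functions that are inert up to horizon $L$ are constant.

The criterion does not involve the law of $U$. Identification thus depends on the changes alone, and no form of confounding allowed by Assumption 2 can defeat it. Since $\phi_i$ does not depend on $r$, the regimes of every variable are determined even when the graph is not.

### 4.2 Additive Noise

Suppose that the true mechanisms are $f_i^r(w,u)=g_i^r(w)+u$. Competing models may still be non-additive. If changepoint $\ell$ acts on layer $V_a$, we write
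$$\delta_\ell(w)=\big(g_i^\ell(w)-g_i^{\ell-1}(w)\big)_{i\in V_a}.$$

**Definition 6 (Spanning Changes).** The changes *span* if, for each layer $V_a$, there is no nonzero $\xi\in\mathbb R^{V_a}$ with $\langle\xi,\delta_\ell(w)\rangle\in\mathbb Z$ for all $w$ and all changepoints $\ell$ acting on $V_a$.

A continuous integer-valued function of $w$ is constant. Hence a single change in a lagged model spans exactly when no nontrivial linear combination of its components is constant. In a solo model, it suffices that every variable undergoes one nonconstant change. The integers in the definition matter only for constant shifts.

The following is our main result.

**Theorem 2 (Identification).** Consider an additive model with a layering.

(a) If the changes span, the model is identified at horizon $\tau$.

(b) If the changes do not span and $\tau$ exceeds every lag in the graph, then an additive model with a different graph is equivalent to it at all horizons.

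(c) The model is not identified at any horizon $L<\tau$.

Part (a) uses $2\tau+2$ observations per changepoint. It needs no moments, densities or derivatives, and the lag bound may be loose.

Unlike in the linear example, we cannot simply move one input while holding the others fixed, since the displacement caused by a change is itself a function of those inputs. The proof instead studies the group of periods of an inert function in its most recent argument. This group is again inert, and it depends on a shorter window. By induction it is constant, so it contains every value of every change.

When the lag is known to be one, far fewer changes are needed, because the dynamics carry a change through the graph.

**Theorem 3 (Propagation).** Consider a lagged additive model with $\tau=1$ and one changepoint. Let $\Lambda_0$ be the closed subgroup of $\mathbb R^m$ generated by the values of $\delta_1$. Let $\Lambda_{k+1}$ be the closed subgroup generated by $\Lambda_k$ and all vectors
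$$g^1(y+\lambda)-g^1(y),\qquad y\in\mathbb R^m,\ \lambda\in\Lambda_k .$$
The model is identified at horizon $L\ge1$ if and only if $\Lambda_{L-1}=\mathbb R^m$.

In particular, it is identified at horizon $m$ if the following hold in the graph of $g^1$:

1. A single variable $j$ changes, by a nonconstant function.
2. Every other variable is a descendant of $j$.
3. For each $i$, every nontrivial linear combination of the functions $g^1_k$ of the children $k$ of $i$ depends on $x_i$.

Condition 3 asks that different children respond to a parent with different shapes. For linear $g^1(x)=Ax$ under condition 1, the criterion at horizon $m$ is instead the controllability condition that $e_j,Ae_j,\dots,A^{m-1}e_j$ span $\mathbb R^m$.

### 4.3 Non-additive Noise

For a changepoint acting on $V_a$, let
$$T_{\ell,w}(y)=\big(f_i^\ell(w,\rho_i^{\ell-1}(w,y_i))\big)_{i\in V_a}.$$
This map sends an outcome of the old mechanisms to the outcome of the new ones under the same noise.

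**Theorem 4 (Non-additive Identification).** A model with a layering is identified at horizon $\tau$ in each of the following cases.

(a) Each variable $i$ changes alone at some changepoint $\ell$ such that, for a dense set of inputs $w$, the equation $f_i^\ell(w,u)=f_i^{\ell-1}(w,u)$ has at least one and at most countably many solutions $u$.

(b) The model is lagged, and for some $\ell$ the set $\{T_{\ell,(z,w')}(y):z\in\mathbb R^m\}$ has nonempty interior for all $y$ and $w'$. Here $z$ is the input at lag $\tau$, and $w'$ collects the other lags.

Case (a) covers, for example, location-scale mechanisms whose scale changes on a dense set of inputs.

### 4.4 Instantaneous Edges

To find instantaneous edges, we need variables to change at different times. If two variables always change together, we can add the residual of the earlier one to the equation of the later one without altering the data or the pattern of changes.

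We begin with linear instantaneous effects,
$$X_t=BX_t+g^r(S_t)+U_t,\tag{3}$$
where $B$ is acyclic and the same in all segments. Let $J_\ell$ be the set of variables that change at $\ell$. No layering is required here.

**Theorem 5 (Linear Instantaneous Edges).** In a model of the form (3), suppose that:

1. For each $\ell$, no nontrivial linear combination of the functions $g_i^\ell-g_i^{\ell-1}$, $i\in J_\ell$, is constant.
2. Every variable changes, and for all $i\ne j$ some $J_\ell$ contains $i$ but not $j$.

Then every model of the form (3) that is equivalent at horizon $\tau$ and has $\sum_\ell|\tilde J_\ell|\le\sum_\ell|J_\ell|$ has the same $B$, and the same $g^r$ up to a common constant vector. In particular, it has the same graph.

Suppose $m\ge2$ and each variable changes independently with probability $p\in(0,1)$ on each of $K$ occasions. Then condition 2 fails with probability at most $m^2(1-p(1-p))^K$. For fixed $p$, it therefore holds with high probability after $O(\log m)$ changepoints.

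For nonlinear instantaneous effects, we use a condition in the spirit of Tian and Pearl (2001). Call a set $A$ of variables *moved* at a changepoint if $(S_0,X_{0,A})$ and $(S_{-1},X_{-1,A})$ have different laws.

**Theorem 6 (Nonlinear Instantaneous Edges).** Consider a solo model that, with singleton layers, satisfies the hypotheses of Theorem 2(a) or 4(a). Suppose that at each changepoint, the changed variable and each of its instantaneous children is individually moved. Let $\tilde f$ be solo mechanisms with any causal order, in which every variable changes at least once. If $\tilde f$ fits at horizon $\tau$, then it is a relabeling of $f$.

This is the only faithfulness-type condition that we use.

### 4.5 Short Regimes

We now consider one series with several unknown changepoints. A *record* is observed at times $-\tau,\dots,n$ and has changepoints $1\le t_1<\dots<t_K\le n$. Before $t_1$, it is in a steady state as in Assumption 2. At time $t_\ell$ it switches to $f^\ell$, with the same stationary $U$ throughout. It need not settle between changes.

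**Theorem 7 (Short Regimes).** Consider a lagged record whose changepoints are at least $\tau+1$ apart, with $t_K+\tau\le n$. Suppose that for each $\ell$ there is a point $(s,u)$ with $f^\ell(s,u)=f^{\ell-1}(s,u)$ in all coordinates.

Then any lagged record with the same law and with changepoints at least $\tau+1$ apart has the same changepoints, and its mechanisms satisfy Theorem 1(c) with $L=\tau$. If $f$ satisfies the hypotheses of Theorem 2(a) or 4, they are a relabeling of $f$.

Changes to the edge weights of a linear model always meet the added condition, with $s=0$.

## 5 Algorithm

Equation (2) suggests an estimator. Where a causally sufficient method seeks independent residuals, we seek residuals whose joint law with the initial state is unchanged by a shift across the changepoint. We call the procedure Aftershock. Its input is $N$ independent records with common changepoints.

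We compare laws by the maximum mean discrepancy (MMD) with kernel $e^{-|x-y|^2/2}$ (Gretton et al. 2012), and set $\varepsilon_N=N^{-1/4}$ and $b_N=\lceil(\log N)^2\rceil$.

> **Algorithm 1: Aftershock**
>
> 1. For $t=1,2,\dots,n$, compute the MMD between the empirical laws of $(S_t,X_t)$ and $(S_{t-1},X_{t-1})$.
> 2. Whenever it exceeds $\varepsilon_N$, declare a changepoint at $t$ and resume the scan at $t+b_N$.
> 3. Return a candidate that minimizes the score (4).

**Changepoint Detection.** The law of the data keeps changing during a transient, although the mechanisms do not. Skipping $b_N$ steps prevents the transient from being reported as further changepoints.

**Model Search.** A candidate consists of a graph $\mathcal G$, partitions $\mathcal R_i$ of the segments, an integer $M\ge1$, and additive mechanisms. Each $\tilde g_i^r$ uses only the parents in $\mathcal G$, is the same for all $r$ in a block of $\mathcal R_i$, and is $M$-Lipschitz with $|\tilde g_i^r(0)|\le M$ and $\tilde g_i^0(0)=0$.

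In the lagged version, $\mathcal G$ has no instantaneous edges. In the solo version, $\mathcal G$ is acyclic, exactly one variable switches blocks at each changepoint, and every variable switches at least once.

Let $\hat P_\ell^\pm$ be the empirical laws of the two sides of (2) with $L=\tau$. The score is
$$\sum_\ell\operatorname{MMD}(\hat P_\ell^+,\hat P_\ell^-)+\varepsilon_N\Big(|\mathcal G|+\sum_i|\mathcal R_i|+M\Big),\tag{4}$$
where $|\mathcal G|$ counts edges and $|\mathcal R_i|$ counts blocks. This is a penalized minimum-distance criterion; Ishihara (2020) uses a related parametric one.

**Theorem 8 (Consistency).** Fix additive Lipschitz mechanisms with spanning changes. Suppose that they are lagged, or that they are solo and their episodes satisfy the hypotheses of Theorem 6. Assume also that:

1. Each segment $r$ has an integrable steady state $X^r$, stationary jointly with $U$, whose finite-dimensional marginals have full support. The records start in $X^0$.
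2. There are $C$ and $\gamma<1$ such that any two solutions for the same segment and noise satisfy $|S_t-S_t'|\le C\gamma^t|S_0-S_0'|$.
3. The length $n$ grows at most polynomially in $N$, the changepoints are at least $b_N$ apart, and $t_K+\tau\le n$.

Then, almost surely, the corresponding version of Algorithm 1 returns the true changepoints, regimes and graph for all large $N$. Its mechanisms converge locally uniformly to $g_i^r-g_i^0(0)$.

The guarantee concerns the global minimizer of (4). We make no claim about the cost of finding it.

## 6 Examples

We report no experiments. Instead, two constructions show that the transient and some restriction on how noise enters are both needed. Some restriction on the law of the noise is clearly needed too, since $U=X$ would otherwise explain any data with the empty graph.

### 6.1 Steady States Do Not Suffice

Let $X_t=c^r+U_t$ with independent standard Gaussian noise. Let the successive increments of $c^r$ be $e_1,\dots,e_m$ and $\alpha$, where $1,\alpha_1,\dots,\alpha_m$ are linearly independent over $\mathbb Q$. These changes span, so the model is identified.

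Now take *any* lagged graph and a linear map $A$ with that support, small enough to be stable. The model
$$X_t=c^r+A\big(S_t-(c^r,\dots,c^r)\big)+\tilde U_t,\qquad \tilde U_t=U_t-A(U_{t-\tau},\dots,U_{t-1}),$$
has the same steady state in every segment, with one noise law for all of them. The steady states of all regimes together thus leave the graph completely undetermined.

### 6.2 Unrestricted Mechanisms Are Not Identified

Take any lagged graph that contains all self-loops of lag one. Let $g^0$ be linear with small positive weights on its edges, let the noise be independent Gaussian, and let
$$g_i^1(S_t)=g_i^0(S_t)+2+\tanh X_{t-1,i}.$$
This change spans, so the model is identified.

Let $X^{(c)}$ be the trajectory that leaves $X^\circ$ at time $c\in\mathbb Z$. By induction on $t$, we have $X^{(c)}_{t,i}>X^{(c+1)}_{t,i}$ for all $t\ge c$. The process
$$H_t=\Big(X_t^\circ,\ \big(X_{t-1}^{(t-k)},X_t^{(t-k)}\big)_{k\ge0}\Big)$$
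is stationary.

Define new mechanisms as follows. Before the change, variable $i$ reads $X^\circ_{t,i}$ from $H_t$. After it, variable $i$ finds the unique $k$ with $X^{(t-k)}_{t-1,i}=X_{t-1,i}$ and outputs $X^{(t-k)}_{t,i}$, or outputs $0$ if there is none. These Borel mechanisms reproduce the episode exactly, and their graph has only self-loops. Assumption 1 therefore cannot simply be dropped. Gunsilius (2021) exhibits a related obstruction for instruments with continuous treatments.

## 7 Conclusion

For monotone mechanisms with stationary hidden causes, the steps after a changepoint reveal how individual trajectories respond to its timing. We characterized the ambiguity that remains and showed that, for lagged additive models, one spanning change removes it. Causal sufficiency can then be checked on the recovered residuals.

Several cases remain outside our theory. Hidden variables must not respond to the observed ones or change at the same moment. A change that rescales a variable's private noise relative to its confounder generally violates our assumptions. We also take contexts as given. Relaxing these restrictions, and minimizing (4) efficiently, are natural next steps.

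## References

Athey, S.; Imbens, G. 2006. Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.

Balsells-Rodas, C.; Matsui, T.; Mediano, P.; Wang, Y.; Li, Y. 2026. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.

Bourbaki, N. *General Topology*, Chapter VII, §1. Springer.

Chamberlain, G. 1985. Heterogeneity, omitted variable bias, and duration dependence. In *Longitudinal Analysis of Labor Market Data*.

Chernozhukov, V.; Fernández-Val, I.; Hahn, J.; Newey, W. 2013. Average and quantile effects in nonseparable panel models. *Econometrica* 81.

D'Haultfœuille, X.; Février, P. 2015. Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Geiger, P.; et al. 2015. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*.

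Gerhardus, A.; Runge, J. 2020. High-recall causal discovery for autocorrelated time series with latent confounders. *NeurIPS*.

Gretton, A.; et al. 2012. A kernel two-sample test. *JMLR* 13.

Griliches, Z. 1967. Distributed lags: a survey. *Econometrica* 35.

Gunsilius, F. 2021. Nontestability of instrument validity under continuous treatments. *Biometrika* 108.

Günther, W.; Ninad, U.; Runge, J. 2023. Causal discovery for time series from multiple datasets with latent contexts. *UAI*.

Huang, B.; et al. 2020. Causal discovery from heterogeneous/nonstationary data. *JMLR* 21.

Hulsman, R.; Balsells-Rodas, C.; Magliacane, S. 2026. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.

Ishihara, T. 2020. Identification and estimation of time-varying nonseparable panel data models without stayers. *Journal of Econometrics* 215.

Jaber, A.; Kocaoglu, M.; Shanmugam, K.; Bareinboim, E. 2020. Causal discovery from soft interventions with unknown targets. *NeurIPS*.

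Magnusson, L.; Mavroeidis, S. 2014. Identification using stability restrictions. *Econometrica* 82.

Mameche, S.; Cornanguer, L.; Ninad, U.; Vreeken, J. 2025. SpaceTime: Causal discovery from non-stationary time series. *AAAI*.

Montagna, F.; Locatello, F. 2026. Causal learning with the invariance principle. arXiv:2605.13589.

Nanavati, P.; Vreeken, J.; Kaltenpoth, D. 2026. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834.

Perry, R.; von Kügelgen, J.; Schölkopf, B. 2022. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*.

Rigobon, R. 2003. Identification through heteroskedasticity. *Review of Economics and Statistics* 85.

Rothenhäusler, D.; Heinze, C.; Peters, J.; Meinshausen, N. 2015. backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.

Saggioro, E.; de Wiljes, J.; Kretschmer, M.; Runge, J. 2020. Reconstructing regime-dependent causal relationships from observational time series. *Chaos* 30.

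Sargan, J. D. 1980. Some tests of dynamic specification for a single equation. *Econometrica* 48.

Schur, F.; Kühne, L.; von Kügelgen, J.; Peters, J. 2026. Outstrumental variable regression. arXiv:2611.00266.

Shimizu, S.; Hoyer, P.; Hyvärinen, A.; Kerminen, A. 2006. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.

Simon-Gabriel, C.-J.; Barp, A.; Schölkopf, B.; Mackey, L. 2023. Metrizing weak convergence with maximum mean discrepancies. *JMLR* 24.

Tian, J.; Pearl, J. 2001. Causal discovery from changes. *UAI*.

Torgovitsky, A. 2015. Identification of nonseparable models using instruments with small support. *Econometrica* 83.

## Appendix: Proofs

We use the following duality (Bourbaki). If $\Lambda\subseteq\mathbb R^k$ is a closed subgroup and $x\notin\Lambda$, then some linear form is integer-valued on $\Lambda$ but not at $x$. Hence the changes span exactly when, in each layer, their values generate a dense subgroup.

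### A.1 Proof of Lemma 1

Call a homeomorphism $\Psi$ of $\mathbb R^d$ *triangular* if $\Psi_k(y)$ depends only on $y_1,\dots,y_k$ and is an increasing bijection in $y_k$. These maps form a group. We need a version of the uniqueness of the Knothe–Rosenblatt map.

**Lemma 2.** A triangular map that preserves a probability measure $P$ with full support is the identity.

*Proof.* Suppose that $\Psi_j(y)=y_j$ for all $j<k$ and all $y$, and that $\Psi_k(y^*)>c>y_k^*$ at some point $y^*$. Choose an open neighborhood $O$ of $y^*_{<k}$ such that $\Psi_k(v,y_k^*)>c$ for all $v\in O$. Invariance and monotonicity give
$$P(y_{<k}\in O,\ y_k\le c)=P(y_{<k}\in O,\ \Psi_k(y)\le c)\le P(y_{<k}\in O,\ y_k<y_k^*).$$
So the open set $O\times(y_k^*,c)$ is null, a contradiction. The case $\Psi_k(y^*)<y_k^*$ is symmetric. Induction on $k$ finishes the proof. ∎

Order the coordinates by time and then by the common causal order. The maps $\Phi_\ell^\pm$, $\Gamma_\ell$ and $\tilde\Gamma_\ell$ are then triangular. The vector $(S_{-1},U_{-1},\dots,U_{L-1})$ is a homeomorphic image of a block of $X^\circ$, and $Y^-$ is a homeomorphic image of this vector. Thus $Y^-$ has full support.

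Equation (2) says that $\tilde\Gamma_\ell(Y^-)\overset d=Y^+$, and we know that $\Gamma_\ell(Y^-)\overset d=Y^+$. So (2) holds if and only if $\tilde\Gamma_\ell^{-1}\circ\Gamma_\ell$ preserves the law of $Y^-$. By Lemma 2, this means $\tilde\Gamma_\ell=\Gamma_\ell$. ∎

### A.2 Proof of Theorem 1

**(a) ⇒ (b).** The mechanisms of a model fit its own episodes, and (2) depends only on the law of $(X_{-\tau-1},\dots,X_L)$.

**(b) ⇒ (c).** Put $\phi_i^r(w,u)=\tilde\rho_i^r(w,f_i^r(w,u))$. By Lemma 1, $\tilde\Gamma_\ell=\Gamma_\ell$. Twins under $f$ are therefore twins under $\tilde f$, and they have equal $\tilde f$-residuals. This gives
$$\phi_i^\ell(w_{0,i}^+,u)=\phi_i^{\ell-1}(w_{0,i}^-,u),\qquad \phi_i^\ell(w_{t,i}^+,u)=\phi_i^\ell(w_{t,i}^-,u)\quad(1\le t\le L).\tag{5}$$
These identities hold for every $u$, because $w_{t,i}^\pm$ do not depend on $u_{t,i}$.

Let $V_a$ be the layer in which $f$ changes at $\ell$. For $i$ in this or an earlier layer, $w_{0,i}^+=w_{0,i}^-$, and this input takes every value. So $\phi_i^\ell=\phi_i^{\ell-1}$ for these $i$. It follows that $\tilde f$ also changes in $V_a$, and hence in no other layer. For $i$ in a later layer, neither $f_i$ nor $\tilde f_i$ changes, so again $\phi_i^\ell=\phi_i^{\ell-1}$. Thus $\phi_i^r$ does not depend on $r$, and (5) says that it is inert.

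**(c) ⇒ (a).** In each episode, put $\tilde U_{t,i}=\phi_i(W^\circ_{t,i},U_{t,i})$, where $W^\circ$ denotes inputs along $X^\circ$. Then $(X^\circ,\tilde U)$ is stationary and solves the equations of $\tilde f^{\ell-1}$.

Let $X^{(c)}$ be the trajectory under $f$ and $U$ that switches at time $c$. From time $c$ on, $X^{(c)}$ and $X^{(c+1)}$ are twins. For $0\le t\le L$, inertness therefore shows that $\phi_i(W_{t,i}^{(c)},U_{t,i})$ is the same for $c=0,\dots,t+1$. Comparing $c=0$ with $c=t+1$ gives $\tilde U_{t,i}=\phi_i(W_{t,i},U_{t,i})$. Hence $\tilde f$ and $\tilde U$ generate the observed path up to time $L$. This construction does not depend on $L$.

For the last assertion, suppose that all continuous inert functions are constant. Then (c) describes a relabeling. Conversely, if $h$ is continuous, inert and nonconstant, take $\phi_i(w,u)=u-h(w)$ and leave the other variables unchanged. This gives an equivalent model that is not a relabeling. ∎

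### A.3 Proof of Theorem 2

**Setup.** A *cell* is a pair $(t,a)$ with $0\le t\le\tau$ and $1\le a\le q$. It carries the coordinates $x_{t,V_a}$. Order the cells lexicographically, and let $E_k$ be the Euclidean space of the first $k$ cells, with $E_0$ a single point.

Fix $\ell$ and $c\in\{0,\dots,\tau\}$. Consider two paths on the times $-\tau,\dots,\tau$ that take arbitrary common values before $c$ and continue from $c$ as twins for $\ell$. We write $x\sim x'$ if, for some $\ell$ and $c$, the points $x,x'\in E_k$ are the restrictions of the minus and the plus path of such a pair. A function on $E_k$ is *invariant* if it takes equal values whenever $x\sim x'$.

For $i\in V_a$, the input at time $\tau$ ranges over $E_{\tau q+a-1}$, and related points are inputs of twins at step $\tau-c$. So a function that is inert up to horizon $\tau$ is invariant.

Let $(t,a)$ be the $k$-th cell. Write points of $E_k$ as $(v,y)$, with $v\in E_{k-1}$ and $y\in\mathbb R^{V_a}$. Given values $z$ at the negative times, let $w(z,v)$ be the input of this cell. The map $(z,v)\mapsto w(z,v)$ is a surjective coordinate projection. We use two facts.

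**(F1)** If $\ell$ acts on $V_a$, then $(v,y)\sim(v,T_{\ell,w(z,v)}(y))$ for all $z,v,y$.

To see this, take $c=t$. The earlier layers do not change at $\ell$, so the twins agree before cell $k$. The noise can be chosen so that the minus path equals $(v,y)$. This fact does not use additivity. In the additive case, $T_{\ell,w}(y)=y+\delta_\ell(w)$.

**(F2)** In the additive case, if $v\sim v'$, then there is a $\Delta$ with $(v,y)\sim(v',y+\Delta)$ for all $y$.

Take paths that witness $v\sim v'$. If $t<c$, overwrite cell $k$ by $y$ in both paths and regenerate the twins, which gives $\Delta=0$. If $t\ge c$, vary the noise in cell $k$. This leaves the earlier cells unchanged and translates cell $k$ of both paths by the same vector.

**Proof of (a).** We show by induction on $k$ that *every bounded invariant Borel function on $E_k$ is Lebesgue almost everywhere constant*. This is trivial for $k=0$.

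Let $h$ be such a function on $E_k$, and define
$$e(v,\lambda)=\int|h(v,y+\lambda)-h(v,y)|\,e^{-|y|^2}\,dy,\qquad \Lambda(v)=\{\lambda:e(v,\lambda)=0\}.$$
The function $e$ is Borel in $v$ by Fubini's theorem. It is continuous in $\lambda$, because $h$ is bounded and translation is continuous in $L^1_{\mathrm{loc}}$. Thus $\Lambda(v)$, the set of almost-everywhere periods of $h(v,\cdot)$, is a closed subgroup.

If $v\sim v'$, then $h(v',\cdot)$ is a translate of $h(v,\cdot)$ by (F2), and so $\Lambda(v)=\Lambda(v')$. For a closed ball $Q$, the set $\Lambda(v)$ meets $Q$ exactly when the infimum of $e(v,\cdot)$ over a fixed countable dense subset of $Q$ is zero. The indicator of this event is therefore an invariant Borel function on $E_{k-1}$. By induction, it is almost everywhere constant.

A closed set is determined by the closed rational balls that it meets, and there are countably many such balls. Hence there is one closed subgroup $\Lambda$ with $\Lambda(v)=\Lambda$ for almost every $v$.

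By (F1), $\delta_\ell(w(z,v))\in\Lambda(v)$ for all $z$ and $v$ and every $\ell$ acting on $V_a$. So $\delta_\ell(w(z,v))\in\Lambda$ for all $z$ and almost every $v$. Since $\delta_\ell$ is continuous and $\Lambda$ is closed, every value of $\delta_\ell$ lies in $\Lambda$. The changes span, so $\Lambda=\mathbb R^{V_a}$.

For almost every $v$, the function $h(v,\cdot)$ thus agrees almost everywhere with each of its translates. By Fubini's theorem, it is almost everywhere equal to
$$\bar h(v)=\operatorname*{ess\,sup}_y h(v,y).$$
The function $\bar h$ is bounded and Borel, and it is invariant by (F2). By induction it is almost everywhere constant, and hence so is $h$.

Finally, if $h$ is continuous and inert up to horizon $\tau$, then $\arctan h$ is continuous and almost everywhere constant. So $h$ is constant, and Theorem 1 gives (a).

**Proof of (b).** The construction is a nonlinear form of the common-factor ambiguity of Sargan (1980). Let $\xi\ne0$ violate Definition 6 in layer $V_a$, and put
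$$\beta_t=\cos\Big(2\pi\sum_{i\in V_a}\xi_i\big(x_{t,i}-g_i^0(w_{t,i})\big)\Big).$$
In every segment, $\beta_t=\cos(2\pi\langle\xi,u_{t,V_a}\rangle)$, because $g^r-g^0$ is a sum of changes.

As a function of the path, $\beta_t$ is nonconstant. Let $p\ge0$ be the largest lag on which it depends, so that $p<\tau$. Then $h(s_t)=\beta_{t-\tau+p}$ is a function of the state, and it depends on lag $\tau$.

This function is inert at all horizons. If $t-\tau+p\ge0$, it is a function of the noise, which twins share. Otherwise, it is a function of their common initial state. By Theorem 1, adding $h$ to $g_1^r$ for all $r$ gives a model that is equivalent at all horizons. This model has an edge of lag $\tau$, whereas the original has none.

**Proof of (c).** For $t<\tau$, the coordinate $x_{t-\tau,1}$ belongs to the common initial state. It is therefore a nonconstant function that is inert up to horizon $\tau-1$. ∎

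### A.4 Proof of Theorem 3

Let $D_k$ be the set of differences $x_k^+-x_k^-$ over all twins. This difference does not depend on $u_k$, while $u_k$ can give $x_k^-$ any value. Therefore $D_0=\delta_1(\mathbb R^m)$ and
$$D_{k+1}=\{g^1(y+\lambda)-g^1(y):y\in\mathbb R^m,\ \lambda\in D_k\}.$$
For the same reason, a function is inert up to horizon $L$ exactly when every element of $D_0\cup\dots\cup D_{L-1}$ is one of its periods.

Let $\Lambda'_k$ be the closed subgroup generated by $D_0,\dots,D_k$. The set
$$\{\lambda:g^1(y+\lambda)-g^1(y)\in\Lambda'_{k+1}\text{ for all }y\}$$
is a closed subgroup that contains $D_0,\dots,D_k$, so it contains $\Lambda_k'$. Induction now gives $\Lambda_k'=\Lambda_k$. By duality, a nonconstant continuous $\Lambda_{L-1}$-periodic function exists exactly when $\Lambda_{L-1}\ne\mathbb R^m$. Theorem 1 gives the criterion.

Under condition 1, $\Lambda_0=\mathbb Re_j$. Suppose that $\mathbb Re_i\subseteq\Lambda_k$, and let $\langle\xi,\cdot\rangle$ be integer-valued on $\Lambda_{k+1}$. The function
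$$c\mapsto\langle\xi,\,g^1(y+ce_i)-g^1(y)\rangle$$
is continuous, integer-valued and zero at $c=0$. It therefore vanishes for all $y$ and $c$. By condition 3, $\xi_{i'}=0$ for every child $i'$ of $i$, and duality gives $\mathbb Re_{i'}\subseteq\Lambda_{k+1}$. By condition 2, every variable is reached within $m-1$ steps. ∎

### A.5 Proof of Theorem 4

We use the setup of A.3. It suffices to show that a continuous invariant function $h(v,y)$ on $E_k$ does not depend on $y$. It then defines a continuous invariant function on $E_{k-1}$, and we conclude by induction.

**(a)** We follow the fixed-point argument of Torgovitsky (2015) and D'Haultfœuille and Février (2015). Fix $i\in V_a$ and its changepoint $\ell$. For a dense set of $(z,v)$, the map $T_{\ell,w(z,v)}$ acts only on $y_i$, as an increasing homeomorphism of $\mathbb R$ with a nonempty countable set of fixed points. Every orbit of such a map converges to a fixed point, either forward or backward.

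By (F1) and continuity, $h$ takes only countably many values as $y_i$ varies with the other coordinates fixed. It is therefore constant in $y_i$. Continuity extends this to all $v$, and $i\in V_a$ was arbitrary.

**(b)** Here $q=1$ and we need only $k\le\tau$, so the $k$-th cell has time $t\le\tau-1$. Its input at lag $\tau$ lies at a negative time and can be varied while $v$ stays fixed. By (F1), every nonempty level set of $h(v,\cdot)$ has nonempty interior. There can be only countably many such disjoint sets. A continuous function on $\mathbb R^m$ with countable range is constant. ∎

### A.6 Proof of Theorem 5

Put $F=(I-B)^{-1}$, and define $\tilde F$ likewise. The reduced form $X_t=Fg^r(S_t)+FU_t$ is a lagged additive model with changes $F\delta_\ell$, where $\delta_\ell=g^\ell-g^{\ell-1}$.

These changes span. Indeed, if every $\langle\xi,F\delta_\ell\rangle$ is integer-valued, then each is constant, and condition 1 gives $(F^\top\xi)_i=0$ for $i\in J_\ell$. Every variable changes, so $\xi=0$. By Theorem 2, $\tilde F\tilde g^r-Fg^r$ is a constant vector that does not depend on $r$. In particular, $\tilde F\tilde\delta_\ell=F\delta_\ell$.

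Write $\mathbb R^J$ for the coordinate subspace of a set $J$. By condition 1, the values of $F\delta_\ell$ span $F\mathbb R^{J_\ell}$, and they lie in $\tilde F\mathbb R^{\tilde J_\ell}$. Hence $|\tilde J_\ell|\ge|J_\ell|$. The bound on the total number of changes forces $F\mathbb R^{J_\ell}=\tilde F\mathbb R^{\tilde J_\ell}$ for all $\ell$.

Intersect these spaces over all $\ell$ with $i\in J_\ell$. By condition 2, the line spanned by $Fe_i$ is the image under $\tilde F$ of a coordinate subspace, which must be an axis. So $P=\tilde F^{-1}F$ is a scaled permutation matrix, and $I-\tilde B=P(I-B)$.

We finish as in Shimizu et al. (2006). Row $k$ of $I-\tilde B$ is a multiple of row $\pi(k)$ of $I-B$, for a permutation $\pi$. Its diagonal entry is $1$, so either $\pi(k)=k$ or $k$ is a parent of $\pi(k)$ under $B$. Acyclicity forces $\pi$ to be the identity, and the diagonal then gives $P=I$. Thus $\tilde B=B$, and $\tilde g^r-g^r$ is a common constant vector. ∎

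### A.7 Proof of Theorem 6

Consider any solo mechanisms that fit, and a changepoint at which they change variable $k$. We make two observations.

1. A set that contains neither $k$ nor an instantaneous descendant of $k$ is not moved. Its variables are the same functions of the state and the residuals on both sides of (2).
2. The set consisting of $k$ and its predecessors in the causal order is moved. On the state and these coordinates, the twin map is triangular and is not the identity, so Lemma 2 applies.

Number the variables in the causal order of $\tilde f$. We show by downward induction on $k$ that all true instantaneous children of $k$ exceed $k$.

Choose a changepoint at which $\tilde f$ changes $k$, and let $j$ be the variable that truly changes. Suppose that $j>k$. By induction, all true instantaneous descendants of $j$ exceed $k$. Then $\{1,\dots,k\}$ is not moved, by observation 1 for $f$. This contradicts observation 2 for $\tilde f$, so $j\le k$.

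By observation 1 for $\tilde f$, no variable below $k$ is moved. Since $j$ and its true children are moved, we get $j=k$, and its children exceed $k$.

The order of $\tilde f$ is therefore also a causal order of $f$, and the two share a layering into singletons. For singleton layers, the hypotheses of Theorems 2(a) and 4(a) do not depend on the choice of causal order. These theorems, together with Theorem 1, finish the proof. ∎

### A.8 Proof of Theorem 7

Write $f_t$ and $\rho_t$ for the vector of mechanisms and of residuals in force at time $t$. Since $t_1\ge1$, the vectors $(S_0,U_0,\dots,U_{n-1})$ and $(S_1,U_1,\dots,U_n)$ have the same law.

Let $\Gamma$ map the path generated by $f_0,\dots,f_{n-1}$ to the path generated by $f_1,\dots,f_n$ from the same state and noise. This map is triangular, and it carries the law of $(S_0,X_0,\dots,X_{n-1})$ to that of $(S_1,X_1,\dots,X_n)$. The same holds for the map $\tilde\Gamma$ of the competing record. By Lemma 2, $\tilde\Gamma=\Gamma$.

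Let $Z_t$ be the set of paths whose coordinates before step $t$ are left unchanged by $\Gamma$. On a path in $Z_t$ with state $s$ at step $t$, the map $\Gamma$ acts at that step by
$$y\mapsto f_{t+1}(s,\rho_t(s,y)),$$
and the analogous formula holds for $\tilde f$. Call step $t$ *free* if every state occurs at step $t$ on some path in $Z_t$. At a free step, it follows that $f_{t+1}=f_t$ if and only if $\tilde f_{t+1}=\tilde f_t$.

We claim that every step $t$ outside the intervals $[t_\ell,t_\ell+\tau-1]$ is free. For each $\ell$ with $t_\ell\le t$, set the path at times $t_\ell-\tau-1,\dots,t_\ell-1$ equal to $(s,f^\ell(s,u))$, where $(s,u)$ is the point at which $f^\ell$ and $f^{\ell-1}$ agree. These time intervals are disjoint, and they all end before $t-\tau$. Every path with these values lies in $Z_t$, and its state at step $t$ is unconstrained. This proves the claim.

Each step $t_\ell-1$ is free, so each $t_\ell$ is a changepoint of the competing record. Any further changepoint would lie in some interval $[t_\ell+1,t_\ell+\tau]$, which its spacing forbids. The changepoints therefore coincide.

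On $Z_{t_\ell-1}$, the action of $\Gamma$ on steps $t_\ell-1,\dots,t_\ell-1+\tau$ is the twin map $\Gamma_\ell$ at horizon $\tau$, and every initial state occurs. Hence $\tilde\Gamma_\ell=\Gamma_\ell$, which is all that A.2 uses to derive Theorem 1(c). The arguments of A.3 and A.5 concern only the mechanisms, so they give the last assertion. ∎

### A.9 Proof of Theorem 8

We use three standard properties of the Gaussian MMD.

- It is a metric that induces weak convergence on probability measures on $\mathbb R^d$ (Simon-Gabriel et al. 2023).
- It is at most $\mathbb E|Y-Y'|$ for any coupling $(Y,Y')$, because functions in the unit ball of the kernel are $1$-Lipschitz.
- For the empirical law $\hat P$ of $N$ independent samples from $P$, McDiarmid's inequality gives
$$\Pr\big(\operatorname{MMD}(\hat P,P)>N^{-1/2}+\eta\big)\le e^{-N\eta^2/2}.$$

Apply the last bound with $\eta=N^{-1/3}$ to all windows of length at most $2\tau+2$, and to the residual blocks of the true mechanisms at the true changepoints. There are polynomially many of these. By the Borel–Cantelli lemma, almost surely all their empirical laws are within $2N^{-1/3}$ of the population laws for large $N$. We work on this event, and we normalize $g_i^0(0)=0$ by moving constants into the noise.

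**Approximation by episodes.** For $r\ge1$ and $t$ in segment $r$ or at its right endpoint, contraction gives
$$\mathbb E|S_t-S_t^r|\le C\gamma^{t-t_r}\,\mathbb E|S_{t_r}-S_{t_r}^r|.$$
By integrability and induction on $r$, the last expectation is bounded uniformly in $N$. Since $\gamma^{b_N}=o(1/N)$, the windows scanned at least $b_N$ steps after one changepoint and before the next are within $o(1/N)$ in $L^1$ of the steady state. Applying contraction once more, the window around $t_\ell$ is within $o(1/N)$ in $L^1$ of the episode started from $X^{\ell-1}$.

**Changepoints.** Suppose that the scan has been correct so far. At a scanned time that is not a changepoint, the statistic is $O(N^{-1/3})=o(\varepsilon_N)$. At a changepoint, it converges to the MMD between $Y^+$ and $Y^-$ at horizon $0$. This limit is positive by Lemma 2, because the twin map is not the identity. So all changepoints are recovered exactly for large $N$.

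**Bounding the minimizer.** Let $M^*$ be the least admissible $M$ for the true mechanisms. Let $c^*$ be the bracket in (4) for the true graph, the true regimes and $M^*$. The true residual maps are Lipschitz, and the true mechanisms fit the episodes. The true candidate therefore has score $\varepsilon_Nc^*+o(\varepsilon_N)$.

For a fixed graph, partitions and $M$, the candidates form a compact set under locally uniform convergence, by the Arzelà–Ascoli theorem, and the score is continuous on this set. Since the penalty bounds $M$, a minimizer exists. Its bracket is an integer, so it is at most $c^*$ for large $N$. Its MMD terms tend to zero.

**Passing to the limit.** Every subsequence of minimizers has a further subsequence along which $\mathcal G$, the $\mathcal R_i$ and $M$ are constant and the mechanisms converge locally uniformly to some $\tilde g$. The empirical laws of the windows converge weakly to those of the episodes, and the residual maps converge locally uniformly. Hence $\hat P_\ell^\pm$ converge weakly to the two sides of (2) for $\tilde g$. Their MMD is zero, so $\tilde g$ fits at horizon $\tau$.

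The limit $\tilde g$ changes at every changepoint, since otherwise (2) would give $Y^+\overset d=Y^-$. In the solo version, it therefore changes exactly the variable that switches blocks, and every variable changes at least once.

By Theorems 1 and 2 in the lagged case, and by Theorem 6 in the solo case, $\tilde g$ is a relabeling of $g$. The normalization then gives $\tilde g=g$. Consequently, $\mathcal G$ contains the true graph, each $\mathcal R_i$ refines the true regimes, and $M\ge M^*$. Since the bracket is at most $c^*$, equality holds in all three. The subsequence was arbitrary, which proves the theorem. ∎
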